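\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem*{ThreatModel}{Threat Model}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Cu}{C_{\mathrm{up}}}
\newcommand{\Cb}{C_{\mathrm{bc}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Optimal Worst-Case Broadcast Load of One-Round Multi-Server Secure Aggregation under an Overlap Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-server federated learning, clients upload coded gradients over unreliable links, and every client must recover the sum from the servers that it can still reach. Earlier work on this model assumes that each client keeps a majority of its links. We assume only that every two clients share a fraction $\gamma$ of the servers. We study one-round schemes in which the servers learn the failure pattern, do not communicate with each other, and broadcast to their connected clients. We determine exactly the least total length of these broadcasts, in the worst case over network sizes and failure patterns. Without privacy against the servers, it is $1/(2\sqrt{\gamma}-1)$ gradient lengths for $\gamma>1/4$, and it is unbounded for $\gamma\le 1/4$. If any fraction $\tau$ of the servers must learn nothing, even given the clients' shared keys, the threshold moves to $(1+3\tau)/4$. We obtain the exact load in this case too, and also when the guarantee concerns every $k$ clients. The converse holds for nonlinear schemes with unlimited uplink, and rests on a Gaussian comparison argument for entropy functions. Strictly below the threshold, we give failure patterns on which every linear scheme needs a load exponential in the number of servers.
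\end{abstract}

\begin{IEEEkeywords}
Coded computing, federated learning, secure aggregation, straggling links, Gaussian comparison
\end{IEEEkeywords}

\section{Introduction}

Federated learning scales because gradients can be added. However many clients take part, a single server needs to broadcast only one vector. Secure aggregation \cite{bonawitz} keeps this property while hiding the individual gradients. Using several servers removes the single point of failure and allows even the sum to be hidden from them. When links fail, however, each server hears a different set of clients and each client hears a different set of servers. It is then unclear whether a bounded number of broadcast vectors can still serve everyone.

Liang, Li, Ding and Wu \cite{liang} introduced this setting, with $E$ clients, $H$ servers, at most $T_h$ colluding servers, and at most $s<H/2$ failed links per client. They proposed Lagrange Coding with Mask (LCM), whose loads are governed by the quantity $H-2s-T_h$. Their model builds on coded gradient aggregation \cite{prakash,sasidharan}, further developed in \cite{krishnan}, where a single master has reliable links to all helper nodes. Lu \emph{et al.} \cite{lu} found the capacity of a secure single-master version in which the helpers can talk to each other. Optimal rates are also known for prescribed multi-server topologies \cite{li}, and bounds are known for sum-networks \cite{rai,ramamoorthy} and for All-Reduce \cite{zhou}. What distinguishes \cite{liang} is that every client is a receiver as well as a sender. Each gradient must therefore pass through servers that two clients have in common, and $H-2s$ is the number of such servers guaranteed by the majority assumption. Two clients may of course share many servers without either having a majority. One might expect that the overlap itself is what matters, so that any fixed fraction of common servers above the collusion level permits efficient aggregation.

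In this paper we show that this expectation is false, and we find the exact dependence on the overlap. We count the total number of symbols sent by the servers in one round, counting a broadcast symbol once. The contributions are as follows.
\begin{itemize}
\item We determine the optimal worst-case broadcast load when every $k$ clients share a fraction $\gamma$ of the servers, and any fraction $\tau$ of the servers must learn nothing even given the shared keys. It is finite exactly when $\gamma>\tau+(1-\tau)2^{-k}$. For $k=2$ and $\tau=0$ it equals $1/(2\sqrt\gamma-1)$ above the threshold $1/4$.
\item We give a weighted form of LCM that approaches this load, with an uplink load bounded independently of $E$ and $H$. The clients upload without knowing the failures. For $k\ge2$, some of them may lose most of their links.
\item We prove the matching converse for arbitrary, possibly nonlinear, schemes. The main tool is that a submodular function with bounded increments cannot distinguish independent link failures from failures obtained by thresholding weakly correlated Gaussian variables.
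\item Strictly below the threshold, we construct patterns on which every scheme has load $\Omega(H^{1/4}/\log H)$, and patterns on which every linear scheme has load $2^{\Omega(H)}$. The latter is at least a fixed power of the number of clients.
\end{itemize}

Several ingredients come from earlier work. The scheme uses pairwise masks \cite{bonawitz} and Lagrange coding \cite{yu} as LCM does, together with the vanishing polynomials of gradient coding \cite{ye,jahani}. Its weights come from the duality argument used to study the load of quorum systems \cite{naor,malkhi}. The general converse combines the entropy method of secret sharing \cite{csirmaz} with Slepian's inequality in its supermodular form \cite{slepian,muller}. The linear converse uses the rank method \cite{razborov,gal,beimel}, which is already known to give exponential lower bounds for monotone span programs over every field \cite{pitassi,derezende}. The new point is to obtain such a bound at every overlap below the exact threshold.

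\section{Problem Setup}

\subsection{Federated Learning with Multiple Servers}
There are $E$ clients and $H$ servers. We write $[E]=\{1,\dots,E\}$. Client $i$ holds a gradient $\bg_i\in\F^p$, where $\F$ is a finite field, and every client wants
\[
\bg_D=\sum_{i\in[E]}\bg_i .
\]
The gradients are independent and uniform. This assumption is needed only in the converse. Entropies are taken to base $|\F|$.

Client $i$ also holds a key $K_i$ and private randomness $\br_i$, both with finite alphabets. The keys may be arbitrarily correlated with each other. The variables $K=(K_1,\dots,K_E)$, $\bg_1,\dots,\bg_E$ and $\br_1,\dots,\br_E$ are mutually independent.

\subsection{Network Model}
A \emph{failure table} is a list $\mathbf T=(A_1,\dots,A_E)$, where the \emph{live set} $A_i\subseteq[H]$ consists of the servers whose link to Client $i$ works. We put $A_i^c=[H]\setminus A_i$.

\begin{Definition}
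A table has \emph{$k$-wise overlap $\gamma$} if $|A_{i_1}\cap\dots\cap A_{i_k}|\ge\gamma H$ for all $i_1,\dots,i_k\in[E]$, with repetitions allowed. The set of these tables is $\Omega(k,\gamma)$.
\end{Definition}

The tables considered in \cite{liang} form the class $\Omega(1,1-s/H)$.

Client $i$ sends $\bc_{i,j}=\mathcal F_i^j(\bg_i,K_i,\br_i)$ to Server $j$. These encoders do not depend on the table. Server $j$ receives $\mathbf u^j=(\bc_{i,j}:j\in A_i)$ and broadcasts one message
\[
W_j=\mathcal H^{j,\mathbf T}(\mathbf u^j)\in\F^{d_j}
\]
to its connected clients. Other servers do not hear it. As in \cite{liang}, the downlink encoder may depend on the table, and so may $d_j$. Describing the table takes $EH$ bits regardless of $p$, and this cost is not counted. Client $i$ must recover $\bg_D$ without error from $\mathbf T$, $(W_j)_{j\in A_i}$ and $(\bg_i,K_i,\br_i)$.

A scheme is \emph{linear} if $K$ and the $\br_i$ are uniform on $\F$-vector spaces and, for each table, all encoders and decoders are $\F$-linear.

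\subsection{Privacy Leakage}
\begin{ThreatModel}
All parties follow the protocol. Up to $T_h$ servers may pool what they receive, and must learn nothing about the gradients, including their sum. Any set of clients may pool their data and read everything stored on the servers, and must learn nothing beyond the sum.
\end{ThreatModel}

\begin{Definition}
A scheme is \emph{$T_h$-private} on a table if, for all $T\subseteq[H]$ with $|T|\le T_h$ and all $\mathcal C\subseteq[E]$,
\begin{align}
I\big(\bg_1,\dots,\bg_E;(\mathbf u^j)_{j\in T}\,\big|\,K\big)&=0,\label{eq:P1}\\
I\big((\bg_i)_{i\notin\mathcal C};(\mathbf u^j)_{j\in[H]},(K_i,\br_i)_{i\in\mathcal C}\,\big|\,(\bg_i)_{i\in\mathcal C},\bg_D\big)&=0.\label{eq:P2}
\end{align}
\end{Definition}

The conditioning on $K$ in \eqref{eq:P1} says that privacy against the servers does not rest on the shared keys. LCM has this property, although the definition in \cite{liang} does not require it. Remark~\ref{rem:key} covers the definition without this conditioning.

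\subsection{Problem Formulation}
\begin{Definition}
The \emph{uplink load} and the \emph{broadcast load} are
\[
\Cu=\max_{i\in[E]}\frac1p\sum_{j\in[H]}\mathrm{length}(\bc_{i,j}),
\qquad
\Cb=\frac1p\sum_{j\in[H]}d_j .
\]
\end{Definition}

The downlink load in \cite{liang} is measured per client, whereas $\Cb$ measures all traffic leaving the servers. A server can concatenate messages meant for different clients. Hence a lower bound on $\Cb$ also bounds the total traffic of any mixture of unicast and multicast transmissions.

Fix an integer $k\ge1$ and numbers $\gamma\in(0,1)$ and $\tau\in[0,1)$. Throughout, $T_h=\lfloor\tau H\rfloor$. We want to determine
\begin{equation}\label{eq:opt}
\Cb^*(k,\gamma,\tau)=\sup_{H,E}\ \inf_{\text{schemes}}\ \max_{\mathbf T\in\Omega(k,\gamma)}\Cb .
\end{equation}
The infimum is over all $p$ and all schemes that are correct and $T_h$-private on every table in $\Omega(k,\gamma)$. It is $\infty$ if there is no such scheme.

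\section{Main Results}

Define
\[
\sigma(q)=1+q+\dots+q^{k-1},\qquad
\Gamma(q)=q^k+\frac\tau2\,\sigma(q),\qquad
\gamma_0=\Gamma(1/2)=\tau+(1-\tau)2^{-k}.
\]
The function $\Gamma$ is continuous and strictly increasing on $[0,1]$, and $\Gamma(1)\ge1$. So for $\gamma\ge\gamma_0$ there is a unique $q^*\in[1/2,1)$ with $\Gamma(q^*)=\gamma$.

The first lemma turns an overlap guarantee into a weighting of the servers. For $w\in\mathbb R^H$, write $w(A)=\sum_{j\in A}w_j$ and $|w|=w([H])$.

\begin{lemma}\label{lem:weights}
Let $q\in(0,1)$ satisfy $q^k<\gamma$, and put $\mu=(\gamma-q^k)/\sigma(q)$. For every table in $\Omega(k,\gamma)$ there is $w\in[0,1]^H$ such that
\[
w(A_i)\ge q|w|+\mu H\qquad\text{for all }i\in[E].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

The main theorem solves \eqref{eq:opt}.

\begin{theorem}\label{thm:main}
For every finite field $\F$ and all $k\ge1$, $\gamma\in(0,1)$ and $\tau\in[0,1)$,
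\[
\Cb^*(k,\gamma,\tau)=
\begin{cases}
\dfrac1{2q^*-1},&\gamma>\gamma_0,\\[2mm]
\infty,&\gamma\le\gamma_0 .
\end{cases}
\]
Moreover, let $\gamma>\gamma_0$, $q\in(1/2,q^*)$ and $\epsilon>0$. For all $H$ and $E$, and for suitable $p$, there is a linear scheme that is correct and $T_h$-private on $\Omega(k,\gamma)$ and has
\begin{equation}\label{eq:ach}
\Cb\le\frac1{2q-1},\qquad \Cu\le\frac{\sigma(q)}{2(\gamma-\Gamma(q))}+\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{sec:scheme} constructs the scheme, and Appendix~\ref{app:security} proves its privacy. Letting $q\uparrow q^*$ in \eqref{eq:ach} gives the upper bound. The lower bound is proved in Appendix~\ref{app:converse}.
\end{proof}

\begin{corollary}
If every two clients share a fraction $\gamma$ of the servers, the worst-case broadcast load is finite exactly when $\gamma>(1+3\tau)/4$. In that case
\[
\Cb^*(2,\gamma,\tau)=\frac1{\sqrt{4\gamma-2\tau+\tau^2/4}-1-\tau/2},
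\]
which is $1/(2\sqrt\gamma-1)$ for $\tau=0$.
\end{corollary}

\begin{Remark}
For $k=1$, $\gamma=1-s/H$ and $\tau=T_h/H$, the finite value in Theorem~\ref{thm:main} is $H/(H-2s-T_h)$. Replacing $H-2s$ by the pairwise overlap would suggest the value $1/(\gamma-\tau)$ for $k=2$. The true value is strictly larger for every $\gamma\in(\tau,1)$, and it is infinite throughout $\tau<\gamma\le(1+3\tau)/4$.
\end{Remark}

The next theorem bounds the growth of the load below the threshold.

\begin{theorem}\label{thm:below}
Let $\gamma<\gamma_0$. There is $c=c(k,\gamma,\tau)>0$ such that the following hold for all sufficiently large $H$.
\begin{enumerate}
\item[(a)] For some $E$ there is a table in $\Omega(k,\gamma)$ on which every correct scheme satisfying \eqref{eq:P1} has $\Cb\ge cH^{1/4}/\ln H$.
\item[(b)] For some $E\le2^H$ there is a table in $\Omega(k,\gamma)$ on which every correct linear scheme satisfying \eqref{eq:P1} has $\Cb\ge2^{cH}\ge E^c$.
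\end{enumerate}
Both statements hold for every $p$ and every finite field, with unlimited uplink and keys, even if the scheme is designed for that one table.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:converse} and~\ref{app:linear}.
\end{proof}

\begin{Remark}\label{rem:unicast}
For $k\ge2$ and $\gamma>\tau$, these tables do admit private schemes. Section~\ref{sec:scheme} shows that any one client can be served with a download of about $2/(\gamma-\tau)$ gradient lengths, so a total of $O(E)$ suffices. What fails below the threshold is the sharing of transmissions among clients. For $\tau=0$, condition \eqref{eq:P1} is empty, and all our lower bounds apply to aggregation with no privacy requirement.
\end{Remark}

\begin{Remark}\label{rem:key}
If the conditioning on $K$ is removed from \eqref{eq:P1}, the optimal load is $\Cb^*(k,\gamma,0)$ for every $\tau$. The lower bound needs no privacy. For the upper bound, use the scheme for $\tau=0$, let Client~1 add a uniform key known to all clients to its gradient, and let every client subtract it after decoding. The masked gradients in \eqref{eq:mask} are then jointly uniform and independent of the true ones.
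\end{Remark}

\section{Secure Aggregation Scheme}\label{sec:scheme}

\subsection{Weighted Lagrange Coding with Mask}
Each server is given many evaluation points. Once the table is known, it uses a number of them proportional to its weight in Lemma~\ref{lem:weights}. Every client is then connected to a majority of the points in use.

Fix $q\in(1/2,q^*)$ and put $\mu=(\gamma-q^k)/\sigma(q)$. Then $\mu<1-q<1/2$ and
\[
2\mu-\tau=\frac{2(\gamma-\Gamma(q))}{\sigma(q)}>0 .
\]
Choose an integer $r$ so large that
\[
a=\lfloor r(2\mu-\tau)H\rfloor-H
\]
is positive. Note that $a\le rH$. Let $\mathbb K$ be a finite extension of $\F$ with at least $2rH$ elements. Choose distinct points $\alpha_{j,t}$, for $j\in[H]$ and $t\in[r]$, and $\beta_1,\dots,\beta_{rH}$ in $\mathbb K$. Extend the latter periodically by $\beta_{e+rH}=\beta_e$. We regard a vector in $\F^p$ as $p'$ symbols of $\mathbb K$, and for simplicity take $p'$ divisible by every integer up to $rH$. Other lengths can be handled by padding the last block, at an additive cost independent of $p$ and $E$.

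\textbf{Encoding at the clients:} Each pair $i<i'$ shares an independent uniform key $\boldsymbol s_{ii'}\in\F^p$. Client $i$ forms
\begin{equation}\label{eq:mask}
\by_i=\bg_i+\sum_{i'>i}\boldsymbol s_{ii'}-\sum_{i'<i}\boldsymbol s_{i'i}=(y_{i,1},\dots,y_{i,p'}),
\end{equation}
so that $\sum_i\by_i=\bg_D$. Split $[p']$ into \emph{uplink blocks} of $a$ consecutive indices, and let $l(e)$ be the block containing $e$. For each block $l$, Client $i$ draws a polynomial $u_{i,l}$ uniformly among those of degree less than $a+rT_h$ that satisfy
\[
u_{i,l}(\beta_e)=y_{i,e}\qquad\text{for all $e$ in block $l$}.
\]
It sends $u_{i,l}(\alpha_{j,1}),\dots,u_{i,l}(\alpha_{j,r})$ to Server $j$. Thus $\Cu=rH/a$, which tends to $1/(2\mu-\tau)$ as $r\to\infty$. This is the second bound in \eqref{eq:ach}.

\textbf{Aggregation:} From the table, all parties compute the same weights $w$ as in Lemma~\ref{lem:weights}. Since $\mu>0$, we have $|w|>0$. Put
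\[
n_j=\lfloor rw_j\rfloor,\qquad b=\lceil r(2q-1)|w|\rceil\in[rH].
\]
Call the first $n_j$ points of Server $j$ \emph{active}, and write $n(A)=\sum_{j\in A}n_j$. For all clients $i$ and $i'$, Lemma~\ref{lem:weights} gives
\[
n(A_{i'})\ge r(q|w|+\mu H)-H,\qquad n(A_i^c)\le r\big((1-q)|w|-\mu H\big).
\]
Consequently
\begin{equation}\label{eq:margin}
n(A_{i'})-n(A_i^c)\ge a+rT_h+b-1 .
\end{equation}

Split $[p']$ into \emph{downlink blocks} of $b$ consecutive indices, and fix one such block $\mathcal B$. For $e\in\mathcal B$ define
\[
m_{i,e}(x)=\prod_{e'\in\mathcal B\setminus\{e\}}\frac{x-\beta_{e'}}{\beta_e-\beta_{e'}}\ \prod_{j\in A_i^c}\ \prod_{t=1}^{n_j}\frac{x-\alpha_{j,t}}{\beta_e-\alpha_{j,t}},
\qquad
G(x)=\sum_{i\in[E]}\sum_{e\in\mathcal B}m_{i,e}(x)\,u_{i,l(e)}(x).
\]
Server $j$ broadcasts the values of $G$ at its active points. It can compute them because $m_{i,e}$ vanishes there whenever the upload of Client $i$ is missing. By \eqref{eq:margin}, every client $i'$ satisfies
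\[
\deg G\le\big(b-1+\max_i n(A_i^c)\big)+(a+rT_h-1)\le n(A_{i'})-1 .
\]
Hence Client $i'$ can interpolate $G$ and read off $G(\beta_e)=\sum_iy_{i,e}$ for all $e\in\mathcal B$. Doing so for each block yields $\bg_D$. The broadcast load is
\[
\Cb=\frac{n([H])}{b}\le\frac1{2q-1}.
\]

For Remark~\ref{rem:unicast}, suppose that $k\ge2$ and $\gamma>\tau$, and take $a=b=\lfloor r(\gamma-\tau)H/2\rfloor$ instead. To serve one client $i'$, set $n_j=r$ on $A_{i'}$ and $n_j=0$ elsewhere. The left side of \eqref{eq:margin} is then $r|A_i\cap A_{i'}|\ge r\gamma H$. So \eqref{eq:margin} holds for this $i'$, and the download is at most $rH/b$ gradient lengths.

\textbf{Example 1.} Let $H=E=4$ and $T_h=0$, with live sets $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,3,4\}$. Three clients have lost half of their links, so the condition $s<H/2$ fails. Yet \eqref{eq:margin} holds with $a=b=1$ and $(n_1,\dots,n_4)=(2,1,1,1)$. Over $\F_{17}$, give the servers the active points $\{1,2\}$, $\{3\}$, $\{4\}$ and $\{5\}$, and take $\beta_1=0$. Then
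\[
G(x)=y_1\frac{(x-4)(x-5)}{20}+y_2\frac{(x-3)(x-5)}{15}+y_3\frac{(x-3)(x-4)}{12}+y_4\frac{(x-1)(x-2)}{2}.
\]
Every client hears three values of this quadratic and recovers $G(0)=\sum_iy_i$.

\textbf{Example 2.} Let $k=2$ and $\gamma=0.36$, so that a client may lose up to $64\%$ of its links. For $\tau=0$ we have $q^*=0.6$ and $\Cb^*=5$. The choice $q=0.55$ gives $\Cb\le10$ and $\Cu\le13.5$ for any number of clients and servers. For $\tau=0.1$ the optimal load is about $15.5$, and for $\tau=0.15$ it is infinite.

\section{Conclusion}
We determined the optimal worst-case broadcast load of one-round multi-server secure aggregation under a $k$-wise overlap guarantee. Reweighting the servers so that every client has a weighted majority is optimal in the worst case, even among nonlinear schemes. Three questions remain open. Below the threshold, our lower bound is exponential in $H$ for linear schemes but only polynomial for general ones. The hard tables are structured and have many clients, so they do not settle the case of independent link failures. Finally, we have not shown that the uplink load in \eqref{eq:ach} is the smallest possible for a given broadcast load.

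\begin{thebibliography}{99}
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{liang} K. Liang, S. Li, M. Ding, and Y. Wu, ``Multi-server secure aggregation with unreliable communication links,'' arXiv:2304.07573, 2023.
\bibitem{prakash} S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, ``Hierarchical coded gradient aggregation for learning at the edge,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{sasidharan} B. Sasidharan and A. Thomas, ``Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 3, 2022.
\bibitem{krishnan} M. N. Krishnan, A. Thomas, and B. Sasidharan, ``Hierarchical coded gradient aggregation based on layered MDS codes,'' arXiv:2311.14116, 2023.
\bibitem{lu} Q. Lu, J. Cheng, W. Kang, and N. Liu, ``Capacity of hierarchical secure coded gradient aggregation with straggling communication links,'' arXiv:2412.11496, 2024.
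\bibitem{li} Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire, ``Optimal rate region for multi-server secure aggregation with user collusion,'' arXiv:2601.06836, 2026.
\bibitem{rai} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.
\bibitem{ramamoorthy} A. Ramamoorthy and M. Langberg, ``Communicating the sum of sources over a network,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, 2013.
\bibitem{zhou} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{yu} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{ye} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' arXiv:1802.03475, 2018.
\bibitem{jahani} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' arXiv:2103.01589, 2021.
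\bibitem{naor} M. Naor and A. Wool, ``The load, capacity, and availability of quorum systems,'' \emph{SIAM J. Comput.}, vol. 27, no. 2, 1998.
\bibitem{malkhi} D. Malkhi, M. K. Reiter, and A. Wool, ``The load and availability of Byzantine quorum systems,'' \emph{SIAM J. Comput.}, vol. 29, no. 6, 2000.
\bibitem{csirmaz} L. Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol. 10, no. 4, 1997.
\bibitem{slepian} D. Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol. 41, no. 2, 1962.
\bibitem{muller} A. M\"uller, ``Stochastic ordering of multivariate normal distributions,'' \emph{Ann. Inst. Statist. Math.}, vol. 53, no. 3, 2001.
\bibitem{razborov} A. A. Razborov, ``Applications of matrix methods to the theory of lower bounds in computational complexity,'' \emph{Combinatorica}, vol. 10, no. 1, 1990.
\bibitem{gal} A. G\'al, ``A characterization of span program size and improved lower bounds for monotone span programs,'' \emph{Comput. Complexity}, vol. 10, no. 4, 2001.
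\bibitem{beimel} A. Beimel, A. Ben-Efraim, C. Padr\'o, and I. Tyomkin, ``Multi-linear secret-sharing schemes,'' in \emph{Proc. TCC}, 2014.
\bibitem{pitassi} T. Pitassi and R. Robere, ``Lifting Nullstellensatz to monotone span programs over any field,'' in \emph{Proc. ACM STOC}, 2018.
\bibitem{derezende} S. F. de Rezende, O. Meir, J. Nordstr\"om, T. Pitassi, R. Robere, and M. Vinyals, ``Lifting with simple gadgets and applications to circuit and proof complexity,'' arXiv:2001.02144, 2020.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\bibitem{dgl} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{benabbas} S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani, ``SDP gaps from pairwise independence,'' \emph{Theory Comput.}, vol. 8, 2012.
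\bibitem{barak} B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' in \emph{Proc. IEEE FOCS}, 2016.
\bibitem{sheshadri} K. Sheshadri, ``Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares,'' arXiv:2607.23471, 2026.
\bibitem{clp} E. Croot, V. F. Lev, and P. P. Pach, ``Progression-free sets in $\mathbb Z_4^n$ are exponentially small,'' \emph{Ann. of Math.}, vol. 185, no. 1, 2017.
\end{thebibliography}

\appendices

\section{Converse Proof}\label{app:converse}

The broadcasts of a client's live servers determine $\bg_D$, while those of its dead servers reveal nothing about it. Suppose that almost every set of density $q$ were a live set. Then enlarging a random set from density $1-q$ to density $q$ would reveal all of $\bg_D$, forcing $(2q-1)\Cb\ge1$. Such a large family has too little overlap. We construct a much smaller family, with $k$-wise overlap close to $q^k$, on which entropy functions have nearly the same averages.

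Call $f:2^V\to\mathbb R$ \emph{$d$-submodular} if it is submodular and $|f(S\cup\{j\})-f(S)|\le d_j$ for all $S$ and $j$. If $f$ has this property, so do $S\mapsto f(V\setminus S)$ and $S\mapsto f(S\cup S_0)$ for any fixed $S_0$.

\begin{lemma}\label{lem:gauss}
Let $Z^1,\dots,Z^L$ be independent centered Gaussian vectors indexed by a finite set $V$. Suppose that each has unit variances and off-diagonal covariances in $[-\eta,\eta]$, where $\eta\le1$. Fix $t\in\mathbb R$ and put
\[
S=\{j\in V:\max_lZ^l_j>t\},\qquad q=\Pb(j\in S).
\]
Let $S'$ contain each $j\in V$ independently with probability $q$. Then every $d$-submodular $f$ satisfies
\[
|\Ex f(S)-\Ex f(S')|\le L\sqrt\eta\sum_{j\in V}d_j .
\]
\end{lemma}

\begin{proof}
For a random vector $Z$, write $f[Z]=\Ex f(\{j:Z_j>t\})$. We first recall the comparison inequality of \cite{slepian,muller}. If $Z$ and $Z'$ are centered Gaussian vectors with unit variances and covariance matrices $\Sigma\le\Sigma'$ entrywise, then
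\begin{equation}\label{eq:slepian}
f[Z']\le f[Z].
\end{equation}
To see this, let $\tilde f$ be the multilinear extension of $f$ to $[0,1]^V$. Submodularity gives $\partial_j\partial_{j'}\tilde f\le0$ for $j\ne j'$. Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing with bounded derivatives. Then $F(z)=\tilde f((\psi(z_j))_j)$ also has nonpositive mixed partial derivatives. Taking $Z$ and $Z'$ independent, Gaussian interpolation \cite[Sec.~7.2]{vershynin} gives
\[
\Ex F(Z')-\Ex F(Z)=\frac12\sum_{j\ne j'}(\Sigma'_{jj'}-\Sigma_{jj'})\int_0^1\Ex\,\partial_j\partial_{j'}F\big(\sqrt x\,Z'+\sqrt{1-x}\,Z\big)\,dx\le0 .
\]
Letting $\psi$ tend to the indicator of $(t,\infty)$ proves \eqref{eq:slepian}.

Now take $L=1$ and $Z=Z^1$. Let $X$ be a standard Gaussian vector indexed by $V$, and let $\xi$ be an independent standard normal variable. Put
\[
Z_j^+=\sqrt{1-\eta}\,Z_j+\sqrt\eta\,\xi,\qquad X_j^+=\sqrt{1-\eta}\,X_j+\sqrt\eta\,\xi .
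\]
The off-diagonal covariances of $Z^+$ are nonnegative, and those of $X^+$ equal $\eta$. By \eqref{eq:slepian},
\begin{equation}\label{eq:sandwich}
f[Z^+]\le f[X],\qquad f[X^+]\le f[Z].
\end{equation}

For a standard normal pair with correlation $x$, the derivative in $x$ of the probability that both exceed $t$ is the joint density at $(t,t)$. This density is at most $1/(2\pi\sqrt{1-x^2})$. Integrating from $\sqrt{1-\eta}$ to $1$ shows that exactly one of $Z_j$ and $Z_j^+$ exceeds $t$ with probability at most $\arcsin(\sqrt\eta)/\pi\le\sqrt\eta$. Hence $|f[Z^+]-f[Z]|\le\sqrt\eta\sum_jd_j$, and likewise for $X$. Together with \eqref{eq:sandwich}, this gives $|f[Z]-f[X]|\le\sqrt\eta\sum_jd_j$.

For general $L$, replace $Z^1,\dots,Z^L$ by independent standard Gaussian vectors one at a time. At each step, condition on the set $S_0$ contributed by the other vectors and apply the case $L=1$ to $f(\,\cdot\cup S_0)$.
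\end{proof}

\begin{lemma}\label{lem:family}
Fix $k\ge1$, $q\in[1/2,1)$ and $\epsilon>0$. There are constants $L$ and $t$ with the following property. For all large $n=|V|$, there are Gaussian vectors as in Lemma~\ref{lem:gauss}, with $\Pb(j\in S)=q$ and $\eta\le3(\ln n)^{3/2}/\sqrt n$, and a family $\mathcal A\subseteq2^V$ such that:
\begin{enumerate}
\item[(i)] $\Pb(S\in\mathcal A)\to1$ as $n\to\infty$;
\item[(ii)] any $k$ members of $\mathcal A$, not necessarily distinct, share at least $(q^k-\epsilon)n$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\delta$ by $(1-\delta)^L=1-q$. As $L\to\infty$, we have $L\delta\to-\ln(1-q)$ and $L\delta^2\to0$. Fix $L$ so large that
\begin{equation}\label{eq:L}
\big(1-e^{-L(\delta-\delta^2)}\big)^k-4k^2L\delta^2\ge q^k-\epsilon/2 .
\end{equation}
Choose $t$ so that a standard normal variable exceeds $t$ with probability $\delta$.

Let $\nu=\lceil n/\ln^2n\rceil$. For $j\in V$ and $l\in[L]$, draw independent uniform unit vectors $v_{j,l}\in\mathbb R^\nu$. For $z=(z_1,\dots,z_L)\in(\mathbb R^\nu)^L$, put
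\[
A(z)=\{j\in V:\langle v_{j,l},z_l\rangle>t\text{ for some }l\}.
\]
Call $z$ \emph{typical} if $|\Pb_v(\langle v,z_l\rangle>t)-\delta|\le\delta^2$ for every $l$, where $v$ is a uniform unit vector. Let $\mathcal A=\{A(z):z\text{ typical}\}$.

\emph{Overlap for one random server.} Fix typical $z^1,\dots,z^k$, and draw independent uniform unit vectors $v_1,\dots,v_L$. The sets
\[
J_l=\{h\in[k]:\langle v_l,z_l^h\rangle>t\}
\]
are independent, with $\Pb(h\in J_l)\ge\delta-\delta^2$ and $\Pb(J_l\ne\emptyset)\le2k\delta$. For nonempty $J\subseteq[k]$, let $N_{l,J}$ be independent Poisson variables with means $\Pb(J_l=J)$. Let $J_l^*$ be the union of the sets $J$ with $N_{l,J}\ge1$.

Bernoulli and Poisson variables with the same mean $x$ can be coupled to differ with probability at most $x^2$. Given $\sum_JN_{l,J}=1$, the set $J_l^*$ has the law of $J_l$ given $J_l\neq\emptyset$. So $J_l$ and $J_l^*$ can be coupled to differ with probability at most $4k^2\delta^2$.

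The $k$ events $\{h\in\bigcup_lJ_l^*\}$ are increasing in the independent variables $N_{l,J}$, and each has probability at least $1-e^{-L(\delta-\delta^2)}$. By Harris's inequality \cite{harris}, the probability of their intersection is at least the product of their probabilities. Thus \eqref{eq:L} gives
\begin{equation}\label{eq:pop}
\Pb\Big(\bigcup_lJ_l=[k]\Big)\ge q^k-\epsilon/2 .
\end{equation}

\emph{Uniformity in $z^1,\dots,z^k$.} The number $|\bigcap_hA(z^h)|/n$ is the empirical frequency of the event in \eqref{eq:pop} among $n$ independent samples. This event is a fixed Boolean combination of $kL$ halfspace conditions in $\mathbb R^\nu$. As $z^1,\dots,z^k$ vary, it therefore selects at most $(n+1)^{kL(\nu+1)}$ different subsets of any $n$ samples. By the Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{dgl}, the probability that some frequency differs from its mean by more than $\epsilon/2$ is at most
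\[
8(n+1)^{kL(\nu+1)}e^{-n\epsilon^2/128}.
\]
This tends to $0$ because $\nu\ln n=o(n)$. So (ii) holds with probability tending to $1$.

\emph{Weak correlation.} Put $\eta=3\sqrt{(\ln n)/\nu}$. Two independent uniform unit vectors satisfy $\Pb(|\langle v,v'\rangle|>\eta)\le2e^{-\nu\eta^2/2}=2n^{-9/2}$. By a union bound, we can fix the vectors $v_{j,l}$ so that (ii) holds and $|\langle v_{j,l},v_{j',l}\rangle|\le\eta$ for all $l$ and all $j\ne j'$.

Finally, let $z_1,\dots,z_L$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and put $Z_j^l=\langle v_{j,l},z_l\rangle$. These vectors satisfy the hypotheses of Lemma~\ref{lem:gauss}, with $S=A(z)$ and $\Pb(j\in S)=q$. As $\nu\to\infty$, we have $\|z_l\|/\sqrt\nu\to1$ in probability. Also, $\sqrt\nu$ times one coordinate of a uniform unit vector tends in law to a standard normal variable. Hence $z$ is typical with probability tending to $1$, which proves (i).
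\end{proof}

We now prove the lower bound in Theorem~\ref{thm:main}, together with Theorem~\ref{thm:below}(a).

\textbf{The table.} Fix $q\in[1/2,1)$ with $\gamma<\Gamma(q)<1$, and put $\theta=\tau/(2(1-q))$. Then
\[
\Gamma(q)=\theta+(1-\theta)q^k,\qquad \tau\le\theta<1 .
\]
Split the servers into a set $U$ of size $\lfloor\theta H\rfloor$ and its complement $V$. Apply Lemma~\ref{lem:family} to $V$ with $\epsilon=(\Gamma(q)-\gamma)/2$. For each $A\in\mathcal A$, create two clients with live set $U\cup A$. Call one a \emph{sender} and the other a \emph{receiver}. For large $H$, any $k$ clients share at least $(\Gamma(q)-\epsilon)H-1\ge\gamma H$ servers.

\textbf{Entropy constraints.} Take a correct scheme satisfying \eqref{eq:P1} on this table, and let $D=\sum_jd_j$. Let $Y$ consist of $K$ and the pairs $(\bg_i,\br_i)$ of all receivers. For $B\subseteq[H]$, write $W_B=(W_j)_{j\in B}$ and define
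\[
f_0(B)=\mathsf H(W_B\mid Y),\qquad f_1(B)=\mathsf H(W_B\mid Y,\bg_D),\qquad
\phi(B)=f_0(B)-f_1(B)=I(\bg_D;W_B\mid Y),
\]
where $\mathsf H$ denotes entropy. Both $f_0$ and $f_1$ are $d$-submodular. The function $\phi$ takes values in $[0,p]$, and adding Server $j$ to $B$ increases it by at most $d_j$. For $A\in\mathcal A$ and $T\subseteq U$ with $|T|=T_h$, we claim that
\begin{equation}\label{eq:access}
\phi(U\cup A)=p,\qquad \phi\big(T\cup(V\setminus A)\big)=0 .
\end{equation}
The first identity holds because $\bg_D$ is uniform given $Y$, and the receiver with live set $U\cup A$ decodes it. For the second, let $i$ be the sender with this live set, and put
\[
Y'=\big(K,\ (\bg_h,\br_h)_{h\ne i},\ (\bc_{i,j})_{j\in T}\big).
\]
By \eqref{eq:P1}, $\bg_i$ is independent of $(K,(\bc_{i,j})_{j\in T})$. The other clients' gradients and private randomness are independent of $(K,\bg_i,\br_i)$. Hence $\bg_i$, and therefore $\bg_D$, is uniform given $Y'$. No server in $V\setminus A$ hears Client $i$, so $Y$ and $W_{T\cup(V\setminus A)}$ are functions of $Y'$. This proves \eqref{eq:access}.

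\textbf{Comparison with independent failures.} Let $T$ be a uniform $T_h$-subset of $U$, independent of the sets $S$ and $S'$ in Lemma~\ref{lem:gauss}. For each value of $T$, apply that lemma to $B\mapsto f_x(U\cup B)$ and to $B\mapsto f_x(T\cup(V\setminus B))$, for $x=0,1$. With \eqref{eq:access} and Lemma~\ref{lem:family}(i), this gives
\begin{align}
\Ex\,\phi(U\cup S')&\ge(1-o(1))\,p-2L\sqrt\eta\,D,\label{eq:high}\\
\Ex\,\phi\big(T\cup(V\setminus S')\big)&\le o(1)\,p+2L\sqrt\eta\,D .\label{eq:low}
\end{align}
The $o(1)$ terms refer to $H\to\infty$ and do not depend on the scheme, $p$ or $\F$.

Since $q\ge1/2$, we can obtain a set $S''\subseteq S'$ with the law of $V\setminus S'$ by keeping each element of $S'$ independently with probability $(1-q)/q$. A server in $V$ lies in $S'\setminus S''$ with probability $2q-1$. If $\tau>0$, a server in $U$ lies outside $T$ with probability $1-\tau/\theta+O(1/H)=2q-1+O(1/H)$. If $\tau=0$, then $U$ is empty. Therefore
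\[
\Ex\,\phi(U\cup S')-\Ex\,\phi(T\cup S'')\le\big(2q-1+O(1/H)\big)D .
\]
Combining this with \eqref{eq:high} and \eqref{eq:low} yields
\begin{equation}\label{eq:final}
\Cb=\frac Dp\ge\frac{1-o(1)}{2q-1+O\big(H^{-1/4}(\ln H)^{3/4}\big)} .
\end{equation}
If $\gamma\ge\gamma_0$, let $H\to\infty$ and then $q\downarrow q^*$. This gives $\Cb^*\ge1/(2q^*-1)$ for $\gamma>\gamma_0$, and $\Cb^*=\infty$ for $\gamma=\gamma_0$. If $\gamma<\gamma_0$, we may take $q=1/2$ in \eqref{eq:final}. This proves Theorem~\ref{thm:below}(a) and completes the lower bound in Theorem~\ref{thm:main}.\hfill$\square$

\section{Converse Proof for Linear Schemes}\label{app:linear}

We construct a table and a matrix of large rank whose restriction to the clients of any one non-universal server has exponentially smaller rank. The matrix comes from a sparse system of integer equations that is far from solvable but looks approximately solvable on small sets of variables. This follows the general plan of \cite{pitassi}. Pairwise uniform constraints on an expander are taken from \cite{benabbas}, and the truncated expansion below is in the spirit of \cite{barak}. Signed local laws valid in every field also appear in \cite{sheshadri}. The rank estimate adapts the degree splitting of \cite{clp}.

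Fix $\epsilon>0$ with $5k^2\epsilon<\gamma_0-\gamma$. Choose integers $L,B,R,C$, in this order, such that
\[
L\ge2/\epsilon,\qquad B\ge2+2L/\epsilon,\qquad R\ge10B/\epsilon,\qquad C\ge\epsilon^{-2}\ln(2R).
\]
An \emph{equation} $e$ consists of a $5$-element set $I_e\subseteq[n]$ and an integer $b_e\in[2B,3B-3]$. Write $\ell_e(z)=\sum_{i\in I_e}z_i$.

\begin{lemma}\label{lem:equations}
There is $\rho>0$ such that, for all large $n$, some list of $m=Cn$ equations has the following properties.
\begin{enumerate}
\item[(i)] For every $z\in\mathbb Z^n$ with $\|z\|_\infty<R$, at most $2\epsilon m$ equations satisfy $|\ell_e(z)-b_e|<L$.
\item[(ii)] Every $J\subseteq[m]$ with $|J|\le\rho n$ satisfies $|\bigcup_{e\in J}I_e|\ge15|J|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all $I_e$ and $b_e$ independently and uniformly. For fixed $z$, each equation satisfies the inequality in (i) with probability at most $2L/(B-2)\le\epsilon$. By Hoeffding's inequality and a union bound, (i) fails with probability at most $(2R)^ne^{-2\epsilon^2m}\le(2R)^{-n}$.

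For (ii), fix $J$ of size $u\le n/10$ and reveal its $5u$ variables in order. Each repeats an earlier one with conditional probability at most $5u/(n-4)\le10u/n$. A violation needs more than $5u/4$ repeats. So the probability that some set of size $u$ violates (ii) is at most
\[
\binom mu2^{5u}(10u/n)^{5u/4}\le\big(C'(u/n)^{1/4}\big)^u,
\]
where $C'$ depends only on $C$. If $\rho$ is small, this is at most $4^{-u}$ for all $u\le\rho n$. These bounds sum to at most $1/3$.
\end{proof}

Fix such a list, and let $X=\{0,\dots,R-1\}^n$. Call $y\in X$ \emph{interior for $e$} if $y_i<R-B$ for all $i\in I_e$.

\begin{lemma}\label{lem:matrix}
Let $u=\lfloor\rho n\rfloor$. Over every field $\F$, there are an invertible matrix $M\in\F^{X\times X}$ and matrices $M_1,\dots,M_m\in\F^{X\times X}$ such that
\[
\rank M_e\le2R^n\exp\big(-u^2/(8nR^2)\big),
\]
and $M(y,x)=M_e(y,x)$ whenever $y$ is interior for $e$ and $\ell_e(x)-\ell_e(y)\notin\{b_e,b_e+1,b_e+2\}$.
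\end{lemma}

\begin{proof}
Choose $B'\in\{B-1,B\}$ with $B'+1\ne0$ in $\F$. Then $2B'\le b_e\le3B'$. An $\F$-valued function on a power of $\{0,\dots,B'\}$ has a well-defined average, which we denote by $\avg$.

\emph{Step 1: one equation.} Let $\mathcal P$ be the space of functions on $\{0,\dots,B'\}^{I_e}$ spanned by functions of at most two variables. The \emph{slab} of $e$ is the set where $\ell_e(z)\in\{b_e,b_e+1,b_e+2\}$. We claim that a function $f\in\mathcal P$ that vanishes on the slab is zero.

Every third difference of $f$ in three distinct variables vanishes. A point $z$ with $\ell_e(z)>b_e+2$ has at least three positive coordinates, because $\ell_e(z)>2B'$. So $f(z)$ is a linear combination of values of $f$ on the three preceding levels of $\ell_e$. Similarly, a point with $\ell_e(z)<b_e\le3B'$ has at least three coordinates below $B'$, so $f(z)$ is a linear combination of values on the next three levels. Induction in both directions proves the claim.

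Thus every linear functional on $\mathcal P$ is a linear combination of evaluations on the slab. In particular, there is a function $\lambda_e$ supported on the slab with $\avg(\lambda_ef)=\avg f$ for all $f\in\mathcal P$. Put $h_e=\lambda_e-1$. If at most two of its variables are fixed, the average of $h_e$ over the others is zero.

\emph{Step 2: products.} Regard each $h_e$ as a function on $\{0,\dots,B'\}^n$, and put $h_J=\prod_{e\in J}h_e$, with $h_\emptyset=1$. For $1\le|J|\le u$, we claim that
\begin{equation}\label{eq:orth}
\avg(h_Jf)=0\quad\text{if $f$ depends on fewer than $|J|/2$ variables.}
\end{equation}
Let $I$ be the set of these variables, and suppose that the average is nonzero. By Step 1, each $e\in J$ has at least three variables that lie in $I$ or in another equation of $J$. Hence at least $3|J|-|I|$ of the $5|J|$ variable occurrences involve a variable that occurs more than once. It follows that
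\[
\Big|\bigcup_{e\in J}I_e\Big|\le5|J|-\frac{3|J|-|I|}2<\frac{15}4|J|,
\]
contradicting Lemma~\ref{lem:equations}(ii).

Define
\[
P=\sum_{|J|\le u}h_J,\qquad P_e=\sum_{|J|=u,\ e\notin J}h_J .
\]
Pairing $J$ with $J\cup\{e\}$ gives
\begin{equation}\label{eq:slab}
P-P_e=\lambda_e\sum_{|J|<u,\ e\notin J}h_J ,
\end{equation}
so $P-P_e$ is supported on the slab of $e$.

\emph{Step 3: matrices.} Let $Q$ be the companion matrix of $(x-1)^R$, indexed by $\{0,\dots,R-1\}$ so that row $a$ is the unit vector at $a+1$ for $a<R-1$. Then $N=Q-\mathrm{Id}$ is nilpotent. Also, row $a$ of $Q^z$ is the unit vector at $a+z$ whenever $z\ge0$ and $a+z<R$. Define
\[
\Phi(f)=\avg_z\ f(z)\,Q^{z_1}\otimes\dots\otimes Q^{z_n},\qquad M=\Phi(P),\qquad M_e=\Phi(P_e).
\]
If $y$ is interior for $e$, the term $z$ contributes to the entry $(y,x)$ only if $x_i=y_i+z_i$ for all $i\in I_e$. In that case $\ell_e(x)-\ell_e(y)=\ell_e(z)$. So \eqref{eq:slab} gives the stated agreement between $M$ and $M_e$.

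\emph{Step 4: ranks.} Choose a basis of $\F^R$, indexed by $0,\dots,R-1$, such that $N$ maps each basis vector into the span of those with smaller index. Give a tensor product of basis vectors the degree equal to the sum of its indices. Expanding $Q=\mathrm{Id}+N$ gives
\[
\Phi(f)=\sum_{\alpha\in\mathbb Z_{\ge0}^n}\avg_z\Big(f(z)\prod_i\binom{z_i}{\alpha_i}\Big)\,N^{\alpha_1}\otimes\dots\otimes N^{\alpha_n}.
\]
The product of binomial coefficients depends on at most $\sum_i\alpha_i$ variables. By \eqref{eq:orth}, $\Phi(h_J)$ therefore lowers degree by at least $|J|/2$ when $1\le|J|\le u$. Thus $M$ is the identity plus a nilpotent matrix, and is invertible.

Moreover, $M_e$ lowers degree by at least $u/2$. Put $\Delta=n(R-1)/2$. Basis vectors of degree below $\Delta+u/4$ are mapped into the span of those of degree below $\Delta-u/4$. So $\rank M_e$ is at most the number of basis vectors whose degree differs from $\Delta$ by at least $u/4$. Hoeffding's inequality bounds this number by $2R^n\exp(-u^2/(8nR^2))$.
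\end{proof}

We now prove Theorem~\ref{thm:below}(b).

\textbf{The table.} Create a sender for each $x\in X$. Create a separate receiver for each $y\in X$ that is interior for all but at most $\epsilon m$ equations. A uniform $y$ fails to be interior for a given equation with probability at most $5B/R\le\epsilon/2$. By Markov's inequality, there are at least $R^n/2$ receivers.

Let $T_h$ \emph{universal} servers be connected to every client. Generate each of the other $H-T_h$ servers independently as follows. Choose a uniform equation $e$. Partition $\mathbb Z$ into intervals of $L$ consecutive integers with a uniform offset, and color the intervals red or blue independently and uniformly. Connect the server to
\begin{itemize}
\item Sender $x$, if $\ell_e(x)$ is red;
\item Receiver $y$, if $y$ is interior for $e$ and the three integers $\ell_e(y)+b_e+\{0,1,2\}$ are blue.
\end{itemize}
By Lemma~\ref{lem:matrix}, $M(y,x)=M_e(y,x)$ whenever this server is connected to both Sender $x$ and Receiver $y$.

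Fix any $k$ clients. A receiver among them fails to be interior with probability at most $\epsilon$. Its three integers fail to lie in one interval with probability at most $2/L\le\epsilon$. For a sender $x$ and a receiver $y$, the integers $\ell_e(x)$ and $\ell_e(y)+b_e$ lie in one interval with probability at most $2\epsilon$, by Lemma~\ref{lem:equations}(i) applied to $x-y$. These events depend only on $e$ and the offset, and their total probability is at most $4k^2\epsilon$. Outside them, connecting all $k$ clients requires compatible colors on at most $k$ intervals. Hence all $k$ are connected with probability at least $2^{-k}-4k^2\epsilon$.

Take $n=\lfloor\kappa H\rfloor$, where the constant $\kappa>0$ is so small that, for large $H$,
\[
E\le2R^n\le2^H,\qquad (2R^n)^k\exp\big(-2\epsilon^2(H-T_h)\big)<1 .
\]
By Hoeffding's inequality and a union bound, we can fix the servers so that the number shared by any $k$ clients is at least
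\[
T_h+(H-T_h)(2^{-k}-5k^2\epsilon)\ge(\gamma_0-5k^2\epsilon)H-1\ge\gamma H .
\]
This table does not depend on $\F$.

\textbf{The rank inequality.} Take a correct linear scheme satisfying \eqref{eq:P1} on this table. Set $K=0$, and set the gradients and private randomness of all receivers to zero. The messages from Sender $x$ to the universal servers now have the form $F_x\bg_x+F'_x\br_x$. By \eqref{eq:P1}, their law does not depend on $\bg_x$, so the image of $F_x$ is contained in that of $F'_x$. We can therefore choose $\br_x$ as a linear function of $\bg_x$ that makes these messages zero. Decoding remains correct, because the scheme has zero error for every value of the randomness.

The universal servers now broadcast zero. Every other server broadcasts $W_j=\sum_xU_{j,x}\bg_x$, where the sum runs over its connected senders and $U_{j,x}\in\F^{d_j\times p}$. Receiver $y$ outputs $\sum_jV_{y,j}W_j$, where the sum runs over its connected servers and $V_{y,j}\in\F^{p\times d_j}$. Set $U_{j,x}=0$ and $V_{y,j}=0$ on failed links. Correctness gives
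\begin{equation}\label{eq:identity}
\sum_jV_{y,j}U_{j,x}=\mathrm{Id}_p\qquad\text{for every sender $x$ and receiver $y$},
\end{equation}
where $j$ now ranges over the non-universal servers.

Let $M'$ consist of the rows of $M$ indexed by receivers, so that $\rank M'\ge R^n/2$. Let $e(j)$ be the equation of Server $j$. By \eqref{eq:identity}, the $(y,x)$ block of $M'\otimes\mathrm{Id}_p$ equals
\[
\sum_jV_{y,j}\,M(y,x)\,U_{j,x}=\sum_jV_{y,j}\,M_{e(j)}(y,x)\,U_{j,x}.
\]
As a block matrix, the $j$th summand is obtained from a submatrix of $M_{e(j)}\otimes\mathrm{Id}_{d_j}$ by multiplying on both sides by block diagonal matrices. Its rank is thus at most $d_j\rank M_{e(j)}$. Therefore
\[
\frac{pR^n}2\le\sum_jd_j\cdot2R^n\exp\big(-u^2/(8nR^2)\big),
\]
which gives $\Cb\ge\frac14\exp(u^2/(8nR^2))$. Since $u=\lfloor\rho n\rfloor$ and $n=\lfloor\kappa H\rfloor$, this is at least $2^{cH}$ for large $H$, with $c>0$ depending only on $k$, $\gamma$ and $\tau$.\hfill$\square$

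\section{Proof of Security}\label{app:security}

We verify \eqref{eq:P1} and \eqref{eq:P2} for the scheme of Section~\ref{sec:scheme}. We allow the adversary to see the uploads on failed links as well.

\emph{Colluding servers.} Fix all gradients and keys. A polynomial of degree less than $a+rT_h$ is freely specified by its values at any $a+rT_h$ distinct points. Given its values at the $a$ data points, the values of $u_{i,l}$ at the $rT_h$ points of any $T_h$ servers are therefore uniform. The polynomials are drawn independently. So the joint view of these servers is uniform for every choice of gradients and keys, which proves \eqref{eq:P1}.

\emph{Colluding clients.} Let $\mathcal C\ne[E]$, since otherwise there is nothing to prove. The keys and private randomness held by $\mathcal C$ are independent of the gradients. Fix them, and fix all gradients. The remaining keys enter $(\by_i)_{i\notin\mathcal C}$ through a linear map whose image is the set of all tuples with sum zero. Indeed, the keys shared with any one client outside $\mathcal C$ already generate this set. Hence $(\by_i)_{i\notin\mathcal C}$ is uniform among the tuples with sum
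\[
\bg_D-\sum_{i\in\mathcal C}\by_i .
\]
This law depends on $(\bg_i)_{i\notin\mathcal C}$ only through $\bg_D$. The uploads of the clients outside $\mathcal C$ are generated from their $\by_i$ with independent randomness, so the same is true of the law of all uploads. This proves \eqref{eq:P2}.\hfill$\square$

\section{Proof of Lemma 1}\label{app:weights}

Take any probability distribution on the clients, and let $\pi_j$ be the probability that Server $j$ is connected to a client drawn from it. Drawing $k$ clients independently gives
\[
\sum_j\pi_j^k=\Ex\,|A_{i_1}\cap\dots\cap A_{i_k}|\ge\gamma H .
\]
For $x\in[0,1]$ we have $x^k\le q^k+\sigma(q)\max\{x-q,0\}$. On $[0,q]$ this follows from monotonicity. On $[q,1]$ it follows from convexity, because $\sigma(q)$ is the slope of the chord. Therefore
\[
\max_{w\in[0,1]^H}\Ex_i\big[w(A_i)-q|w|\big]=\sum_j\max\{\pi_j-q,0\}\ge\frac{(\gamma-q^k)H}{\sigma(q)}=\mu H .
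\]
This holds for every distribution on the clients. By the minimax theorem, a single $w\in[0,1]^H$ satisfies $w(A_i)-q|w|\ge\mu H$ for all $i$.\hfill$\square$

\end{document}
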